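# The Contraction-Expansion algorithm: a short complexity proof for a corrected end-phase marker and a counterexample for the original one

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Contraction-Expansion algorithm of Gauthier, Desrosiers and Lübbecke solves the minimum cost flow problem on $n$ nodes and $m$ arcs, and is stated to run in $O(m^3n^2)$ time. We give a short, self-contained proof of this bound after one correction: a phase ends when the optimality parameter has shrunk by a factor $n$. The proof rests on a single potential function. It covers every expansion scheme in which the set of hidden free arcs can only shrink during a phase. With the pricing routine of the original analysis, namely Karp's algorithm, some correction is necessary. We construct sparse networks on which the published algorithm, under a permitted choice among tied cycles, makes $\Omega(m^2n^2)$ cancellations and takes $\Omega(m^3n^3)$ time. For the same class of expansion schemes, our proof bounds the running time with the original marker by $O(m^3n^3\log n)$.

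**Keywords:** Network flow problem, contracted network, minimum mean cost cycle, potential function, strongly polynomial algorithm, lower bound

## 1 Introduction

The minimum mean cycle-canceling algorithm (MMCC) of Goldberg and Tarjan (1989) solves the capacitated minimum cost flow problem in strongly polynomial time. Radzik and Goldberg (1994) show that it makes $O(m^2n)$ cancellations and that this is tight. Gauthier et al. (2015) give an account of that analysis in terms of phases.

The Contraction-Expansion algorithm (CE) of Gauthier et al. (2017) searches for cycles on a smaller network. Each phase contracts the free arcs and then gradually expands them. Their Theorem 1 states that CE runs in $O(m^3n^2)$ time. Its proof imports the Radzik–Goldberg bound of $O(mn)$ phases, allows $O(m)$ cancellations per phase, and finds each cycle in $O(mn)$ time by the algorithm of Karp (1978).

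We do not prove that theorem in its literal form, because it is false for this implementation. A phase can need $\Omega(mn)$ cancellations, and with unfavorable tie-breaking the total time can be $\Omega(m^3n^3)$ (Theorem 2). We prove the full $O(m^3n^2)$ bound after changing one number, the factor in the test that ends a phase (Theorem 1). Like the original proof, ours assumes that the hidden set only shrinks within a phase.

The proof consists of three short propositions and a telescoping sum. It uses only textbook optimality conditions, flow decomposition and Karp's algorithm. It needs no iteration counter, no comparison with MMCC and no imported bound on the number of phases. The Radzik–Goldberg upper bound comes out as a special case.

Several ingredients are known. Propositions 1 and 2 adapt arguments of Goldberg and Tarjan (1989), and monotonicity on the contracted network appears in Gauthier et al. (2017). Weighing cycle lengths against optimal reduced costs is the idea of Radzik and Goldberg (1994), and the underlying arc fixing principle goes back to Tardos (1985). Our contribution to the upper bound is to express this idea as one inequality for a potential function, and to count only visible arcs so that all iterations are treated alike. The counterexample borrows the back-and-forth gadget of Zadeh (1972). It also uses alternating arcs of geometrically decreasing cost, as in the MMCC lower bounds of Cornelissen and Manthey (2015).

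Section 2 fixes the notation. Section 3 describes the algorithm and proves the upper bounds. Section 4 gives the counterexample, on which the upper bounds do not depend. Section 5 concludes.

## 2 Network problem

Let $G=(N,A)$ be a directed network with $n\ge2$ nodes, none of them isolated, and $m$ arcs. We minimize $\mathbf c^\intercal\mathbf x$ subject to a prescribed net outflow at each node and finite bounds $\ell_a\le x_a\le u_a$, $a\in A$. A feasible solution is given.

### 2.1 Residual network

Let $\mathbf x$ be feasible. An arc $a=(i,j)$ contributes to the residual network $G(\mathbf x)$ an arc $(i,j)$ of cost $c_a$ if $x_a<u_a$, and an arc $(j,i)$ of cost $-c_a$ if $x_a>\ell_a$. It is *free* if it contributes both, and $F(\mathbf x)$ is the set of free arcs. We write $d_e$ for the cost of a residual arc $e$.

Residual cycles are directed and elementary. *Canceling* a cycle means sending as much flow as possible around it. This removes at least one of its arcs from the residual network, and can only create reversals of its arcs.

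### 2.2 Optimality conditions

Under node potentials $\boldsymbol\pi$, the reduced cost of $e=(i,j)$ is $d_e-\pi_i+\pi_j$. The cost $d(W)$ of a cycle equals its reduced cost. We use three standard facts, the first two of which can be found in Ahuja et al. (1993).

- **(F1)** A feasible $\mathbf x$ is optimal if and only if $G(\mathbf x)$ has no negative cycle. A network has no negative cycle if and only if some potentials make all its reduced costs non-negative.
- **(F2)** For feasible $\mathbf x$ and $\mathbf x'$, the difference $\mathbf x'-\mathbf x$ is a sum of positive flows on cycles of $G(\mathbf x)$ whose reversals are cycles of $G(\mathbf x')$.
- **(F3)** A cycle of minimum mean cost can be found in $O(mn)$ time (Karp 1978).

### 2.3 Contracted network

Let $P\subseteq F(\mathbf x)$ be a forest. The residual arcs coming from $P$ are *hidden*, and the others are *visible*. Choose potentials that give every hidden arc reduced cost zero, and shrink each tree of $P$ to one node. The visible arcs, with their reduced costs, form the *contracted network* $H(P,\mathbf x)$.

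A cycle of $H(P,\mathbf x)$ extends along tree paths to a cycle of $G(\mathbf x)$ of the same cost. The *pricing problem* asks for a minimum mean cycle of $H(P,\mathbf x)$, so the mean is taken over visible arcs only.

Potentials on $H(P,\mathbf x)$ lift to $G(\mathbf x)$ by adding a constant on each tree, which leaves the hidden reduced costs at zero. In particular, by (F1), $\mathbf x$ is optimal if $H(P,\mathbf x)$ has no negative cycle.

## 3 Contraction-Expansion algorithm

At iteration $k$, let $W^k$ be the extension of the cycle returned by the pricing problem. Let $\nu_k\ge1$ be its number of visible arcs and $-\varepsilon_k$ the minimum mean, so that

$$d(W^k)=-\nu_k\varepsilon_k. \tag{1}$$

The algorithm reads as follows. In the notation of Gauthier et al. (2017), $\varepsilon_k=-\mu_H^k$ and $\hat\varepsilon_h=-\hat\mu^h$.

> **Initialization.** Take a feasible $\mathbf x^0$. Set $k:=0$, $h:=0$ and $\hat\varepsilon_0:=\max_a|c_a|$.
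>
> 1. *Start phase $h$.* Cancel cycles of free arcs in $\mathbf x^k$ until none is left. Set $P^k:=F(\mathbf x^k)$.
> 2. Solve the pricing problem on $H(P^k,\mathbf x^k)$. Stop if there is no negative cycle.
> 3. Cancel $W^k$ to obtain $\mathbf x^{k+1}$.
> 4. If $\varepsilon_k\le\theta_k\hat\varepsilon_h$, set $\hat\varepsilon_{h+1}:=\varepsilon_k$, increase $h$ and $k$ by one, and go to Step 1.
> 5. Otherwise choose $P^{k+1}\subseteq P^k\cap F(\mathbf x^{k+1})$, increase $k$ by one, and go to Step 2.

### 3.1 End-phase markers

The factor $\theta_k$ decides when a phase ends. The *original marker* is $\theta_k=1-1/|W^k|$. The *corrected marker* is $\theta_k=1/n$.

### 3.2 Expansion scheme

Any rule for Step 5 is called a *nested scheme*. The *original scheme* takes $P^{k+1}=P^k\cap F(\mathbf x^{k+1})$ until the phase has made $n$ cancellations, and $P^{k+1}=\emptyset$ from then on.

**Remark.** Figure 14 of Gauthier et al. (2017) writes this update as $F(\mathbf x^k)\cap F(\mathbf x^{k+1})$. Taken literally, that set need not be a forest, and the proof of their Proposition 13 treats it as a subset of $P^k$. Our upper bounds follow that reading. The counterexample is valid under both readings.

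### 3.3 Complexity analysis

Fix a nested scheme and consider the iterations that cancel a cycle, so that $\varepsilon_k>0$. Adding $\varepsilon_k$ to every arc cost of $H(P^k,\mathbf x^k)$ leaves no negative cycle. By (F1), there are potentials $\boldsymbol\pi^k$ under which

$$\text{hidden arcs have reduced cost }0,\qquad\text{visible arcs have reduced cost}\ \ge-\varepsilon_k. \tag{2}$$

By (1), the visible arcs of $W^k$ then have reduced cost exactly $-\varepsilon_k$.

**Proposition 1** *During phase $h$, the values $\varepsilon_k$ are non-increasing and at most $n\hat\varepsilon_h$.*

**Proof.** Under $\boldsymbol\pi^k$, the arcs created by canceling $W^k$ have non-negative reduced cost. All arcs of $G(\mathbf x^{k+1})$ therefore have reduced cost at least $-\varepsilon_k$. If the phase continues, the hidden arcs still have reduced cost zero because $P^{k+1}\subseteq P^k$. Hence $\varepsilon_{k+1}\le\varepsilon_k$.

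Step 1 creates no residual arc. Each phase $h\ge1$ thus starts with all reduced costs at least $-\hat\varepsilon_h$ under the preceding potentials. The same holds for phase 0 under zero potentials. The first cycle of phase $h$ then satisfies $\varepsilon_k\le-d(W^k)\le n\hat\varepsilon_h$. □

**Proposition 2** *If iterations $k,\dots,k+m$ belong to one phase, then one of them, say $r$, satisfies $\nu_r(1-\varepsilon_r/\varepsilon_k)\ge1$.*

**Proof.** Compute all reduced costs with $\boldsymbol\pi^k$. Call an arc of $A$ *live* if it lies in the current forest or has a residual arc of negative reduced cost.

Suppose all visible arcs of a canceled cycle have negative reduced cost. The cancellation creates no negative residual arc, so (2) persists and no arc becomes live. The saturated arc stops being live, since it either leaves the forest or loses its negative residual arc. This can happen at most $m$ times in a row.

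Some iteration $r\le k+m$ therefore cancels a cycle with a non-negative visible arc while (2) still holds. By (1), $\nu_r\varepsilon_r\le(\nu_r-1)\varepsilon_k$. □

To measure progress, fix an optimal solution $\mathbf x^*$ and potentials under which $G(\mathbf x^*)$ has non-negative reduced costs. Let $c_a^*$ and $d_e^*$ be the resulting reduced costs of original and residual arcs. For $\varepsilon>0$, define

$$\Phi(\varepsilon):=\sum_{a\in A}\min\Big\{n,\ \frac{|c_a^*|}{\varepsilon}\Big\}.$$

Each term is non-increasing in $\varepsilon$, and $0\le\Phi\le mn$.

**Proposition 3** *For every iteration $r$ and every $\varepsilon\ge\varepsilon_r$,*

$$\Phi(\varepsilon_r)-\Phi(\varepsilon)\ \ge\ \nu_r\,(1-\varepsilon_r/\varepsilon).$$

**Proof.** Let $e\in W^r$ have $d_e^*<0$. Then $e$ is absent from $G(\mathbf x^*)$, so $\mathbf x^*-\mathbf x^r$ sends positive flow along $e$. By (F2), $e$ lies on a cycle $C$ of $G(\mathbf x^r)$ whose reversal is in $G(\mathbf x^*)$. All arcs of $C$ have $d^*\le0$, so (2) gives

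$$|d_e^*|\le-d(C)\le n\varepsilon_r .$$

The term of $\Phi$ corresponding to $e$ thus grows by exactly $|d_e^*|(1/\varepsilon_r-1/\varepsilon)$ from $\varepsilon$ to $\varepsilon_r$. Distinct such arcs correspond to distinct terms, and their values $|d_e^*|$ sum to at least $-d(W^r)=\nu_r\varepsilon_r$. No other term decreases. □

**Theorem 1** *Use any nested scheme and any tie-breaking rule. Suppose that $\theta_k\le\theta<1$ for all $k$, and let $q$ be a positive integer with $\theta^q\le1/n$. Then CE reaches an optimal solution after $O(q\,m^2n)$ iterations. In particular:*

*(a) with the corrected marker, CE runs in $O(m^3n^2)$ strongly polynomial time;*

*(b) with the original marker, CE runs in $O(m^3n^3\log n)$ strongly polynomial time.*

**Proof.** Take any finite initial sequence of iterations, and suppose it meets phases $0,\dots,g$. Let $\eta_h$ be its last value $\varepsilon_k$ in phase $h$, so that $\eta_h=\hat\varepsilon_{h+1}$ for $h<g$. Put

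$$\Delta_h:=\Phi(\eta_h)-\Phi(n\hat\varepsilon_h),\qquad \Delta:=\sum_{h=0}^g\Delta_h .$$

By Proposition 1, $\Phi(\varepsilon_k)$ is non-decreasing during phase $h$ and stays between $\Phi(n\hat\varepsilon_h)$ and $\Phi(\eta_h)$. By Propositions 2 and 3, it gains at least 1 within any $m+1$ consecutive iterations. Phase $h$ thus has at most $(m+1)(\Delta_h+1)$ iterations.

For $h<g$ we have $\eta_h\le\hat\varepsilon_h$, so Proposition 3 gives $\Delta_h\ge1-1/n\ge1/2$. Hence $g\le2\Delta$, and there are at most $(m+1)(3\Delta+1)$ iterations in all.

The sum $\Delta$ telescopes. If $h+q+1\le g$, then $n\hat\varepsilon_{h+q+1}\le\hat\varepsilon_{h+1}=\eta_h$, and so $\Phi(\eta_h)\le\Phi(n\hat\varepsilon_{h+q+1})$. All but the last $q+1$ terms $\Phi(\eta_h)$ are offset in this way. Therefore $\Delta\le(q+1)mn$, which proves the iteration bound.

An iteration takes $O(mn)$ time by (F3). This includes Step 1, where the free arcs are inserted into a forest one at a time and each cycle so closed is canceled in $O(n)$ time. Numbers keep polynomial size, since flows are only added and subtracted within their bounds, and each mean is a cycle cost divided by an integer at most $n$. Take $q=1$ for (a). Take $\theta=1-1/n$ and $q=\lceil n\ln n\rceil$ for (b). □

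**Remark.** MMCC is a single phase with $P=\emptyset$. Propositions 1–3 bound its number of cancellations by $(m+1)(mn+1)$, which recovers the upper bound of Radzik and Goldberg (1994).

**Remark.** The proof can be started at any phase, and it uses the marker only through the inequalities $\hat\varepsilon_{h+1}\le\theta\hat\varepsilon_h$. One may therefore keep the original marker for the first $m^2n$ iterations and switch to the corrected one afterwards. This variant also runs in $O(m^3n^2)$ time, and it leaves every run of at most $m^2n$ iterations unchanged.

## 4 Behavioral study of the original marker

Proposition 13 of Gauthier et al. (2017) asserts that a phase ends within $m$ cancellations of reaching $P=\emptyset$. Those cancellations do produce a jump, but only relative to the minimum mean at the moment $P$ becomes empty. The marker compares with $\hat\varepsilon_h$ instead, and the earlier cancellations of the phase may have pushed the minimum mean below $-\hat\varepsilon_h$. We build a network in which this loss recurs and is slow to repair.

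### 4.1 Network construction

Let $p\ge163$ be an integer, and put $n:=164p+8$ and $Q:=(n-2p)+2p^2$. All lower bounds are zero, and all costs are zero except on the drivers defined below. There are two building blocks.

- An *edge* is an arc of capacity $2K$ and initial flow $K$, where $K$ exceeds the total capacity of the drivers. Edges stay free throughout our run.
- A *link* is a directed path of three arcs of equal capacity, with two private inner nodes.

The *inner network* $M$ has terminals $s$ and $t$ and the following parts.

1. **Trees.** There are three paths of edges: $\alpha_0,\dots,\alpha_{30p}=t$, then $\beta_0,\dots,\beta_{30p}=s$, and $s=\kappa_0,\dots,\kappa_{30p}$. Edges also join $\beta_0$ to a set $X$ of $p$ new nodes, and $\alpha_0$ to a set $Y$ of $p$ new nodes. The result is two trees, one containing $s$ and the other $t$.
2. **Bundle.** There are $n-2p$ distinct arcs of capacity 1 from $X$ to $Y$. This is possible because $n-2p\le p^2$.
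3. **Rungs.** There are two hubs $w_0,w_1$, indexed modulo 2. For $i=1,\dots,2p$, the rungs of index $i$ are the arcs $(\beta_{4i},w_i)$ and $(w_{i+1},\alpha_{4i})$, each of capacity $p$.
4. **Crossings.** There are $p$ links of capacity 1 from $w_0$ to $w_1$, and $p$ from $w_1$ to $w_0$.
5. **Feeders.** There are $p$ links of capacity $Q$ from $s$ to $\alpha_0$, and $p$ from $\beta_0$ to $t$.
6. **Clock.** For $i=20p,\dots,21p$, there is a link of capacity 1 from $\kappa_i$ to $t$.

The bundle and the rungs together form the *gate*. The crossings are *balanced* when $p$ of them are residual in each direction.

Outside $M$, attach two *outer paths* of $30p$ edges each, one from $t$ to a new node $t'$ and one from $s$ to a new node $s'$. For $j=0,\dots,p$, *driver* $j$ is a link from $t'$ to $s$ if $j$ is even, and from $s'$ to $t$ if $j$ is odd. Its capacity is $(2p+1)Q+p+1$. Each of its three arcs costs $-\gamma_j/3$, where $\gamma_j:=n^{-2j}$.

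The five paths of edges contain $150p+2$ nodes. The sets $X,Y$ and the hubs add $2p+2$, and the $6p+2$ links add $12p+4$. The network thus has $n$ nodes. It has $m=336p+14$ arcs and no multiarc.

### 4.2 Cycles selected by the pricing problem

Driver $j$ is *active* if it is not full, all earlier drivers are full, and all later ones are empty. A *route* is then an elementary residual path in $M$, from $s$ to $t$ if $j$ is even and from $t$ to $s$ if $j$ is odd. Together with driver $j$ and its outer path, a route of $D$ arcs forms a cycle of cost $-\gamma_j$ with $30p+3+D$ arcs.

**Proposition 4** *Let driver $j$ be active. The cycle of a route solves the pricing problem in each of the following cases.*

*(a) $P=\emptyset$, and the route is a shortest one and has at most $22p$ arcs.*

*(b) $P$ consists of the edges and the arcs of driver $j$, and the route has the fewest visible arcs, at most two.*

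**Proof.** In case (b), the route uses one bundle arc or two rungs at a hub, so its cycle extends a loop or a two-arc cycle of the contracted network. In both cases it suffices to compare residual cycles by cost per visible arc. The proposed cycle has ratio at most $-\gamma_j/n$.

A cycle that does not traverse driver $j$ forward costs at least $-\sum_{i>j}\gamma_i>-\gamma_j/n$. A cycle that traverses an earlier driver does so backward and has positive cost. Neither can compete.

Apart from the cycles of routes, this leaves those formed by driver $j$, a later driver of opposite parity, and both outer paths. Such a cycle costs at least $-(1+n^{-2})\gamma_j$. It has $60p+6$ visible arcs in case (a) and three in case (b). Its ratio therefore exceeds $-\gamma_j/(52p+3)$ in case (a) and $-\gamma_j/2$ in case (b), so it loses to the proposed cycle. □

**Proposition 5** *Consider routes from $s$ to $t$.*

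*(a) If the gate is empty and some clock link is empty, the shortest route uses the empty clock link of least index $i$, and has $i+3$ arcs.*

*(b) Suppose the gate is full, the crossings are balanced, and a feeder of each kind is empty. Then there is a sequence of $Q$ augmentations along shortest routes, each of bottleneck 1 and with at most $16p+11$ arcs. It empties the gate, fills these two feeders, and leaves the crossings balanced.*

**Proof.** A route through the clock has between $20p+3$ and $21p+3$ arcs. A route that leaves $s$ along the $\beta$-path, or reaches $t$ along the $\alpha$-path, has at least $22p$ arcs. Every other route consists of two feeders and a path from $\alpha_0$ to $\beta_0$ avoiding $s$ and $t$. No such path exists when the gate is empty, which proves (a).

For (b), always use the two given feeders. A full bundle arc yields a path of three arcs from $\alpha_0$ to $\beta_0$, which is shortest possible. The first $n-2p$ augmentations thus empty the bundle.

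Now suppose that the rungs of index below $i$ are empty and all the others carry flow. A path from $\alpha_0$ to $\beta_0$ first leaves the $\alpha$-path at some $\alpha_{4i'}$ and last enters the $\beta$-path at some $\beta_{4i''}$, with $i',i''\ge i$. Unless $i'=i''=i$, it has at least $8i+6$ arcs. If $i'=i''=i$, it must get from $w_{i+1}$ to $w_i$, which takes at least three arcs. A residual crossing from $w_{i+1}$ to $w_i$ therefore gives a shortest path, with $8i+5$ arcs. The whole route has $8i+11\le16p+11$ arcs.

Making $p$ such unit augmentations empties both rungs of index $i$. It also turns $p$ crossings to the direction needed for index $i+1$. After all $2p$ indices, the gate is empty and the crossings are balanced again. The total flow sent is $(n-2p)+2p^2=Q$. □

### 4.3 A lower bound on the number of cancellations

**Theorem 2** *On the networks above, where $m=\Theta(n)$, there are a feasible initial solution and a choice among tied cycles for which CE, with the original marker and scheme, makes $\Omega(m^2n^2)$ cancellations with $P=\emptyset$. With Karp's algorithm for pricing, this run takes $\Omega(m^3n^3)$ time, which is not $O(m^3n^2)$.*

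**Proof.** We describe three kinds of steps for an active driver $j$ with $j$ even, and then chain them.

*Tick.* Suppose $P=\emptyset$ and the gate is empty. By Propositions 4(a) and 5(a), the algorithm fills the next clock link $i$. The cycle has $L=30p+6+i$ arcs, and $\varepsilon_k=\gamma_j/L$. In our run, one of two cases occurs.

- The preceding phase ended with the previous tick of this driver. Then $\hat\varepsilon_h=\gamma_j/(L-1)$, so $\varepsilon_k=(1-1/L)\hat\varepsilon_h$.
- This is the first use of driver $j$. Then $\hat\varepsilon_h\ge\gamma_{j-1}/n=n\gamma_j$.

In both cases the marker ends the phase, and the new threshold is $\gamma_j/L$ with $50p+6\le L\le n$.

*Fill.* Suppose a phase starts with the gate empty and $\hat\varepsilon_h\le\gamma_j/3$. Suppose also that the free arcs are exactly the edges and the arcs of driver $j$. They form a forest, so Step 1 leaves the flow unchanged.

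The routes with one visible arc are those through the bundle. By Proposition 4(b), the algorithm fills the $n-2p$ bundle arcs one by one. It then fills the $4p$ rungs two at a time, as each hub has $p$ entering and $p$ leaving rungs. This takes exactly $n$ cancellations and sends $Q$ units.

No arc becomes free, so the two readings of the update in Section 3.2 agree. Each cancellation has $\varepsilon_k\ge\gamma_j/2>\hat\varepsilon_h$. The phase therefore continues, now with $P=\emptyset$.

*Drain.* After a tick and a fill, Propositions 4(a) and 5(b) allow $Q$ cancellations that empty the gate and fill two feeders. Their cycles have at most $46p+14<50p+6$ arcs. Hence $\varepsilon_k>\hat\varepsilon_h$ for each of them, and the phase continues.

Suppose now that driver $j$ is active and empty, and that $P=\emptyset$. Suppose also that the gate, feeders and clock are empty and the crossings are balanced. A *pass* is the sequence

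$$\text{tick, fill, followed by } p \text{ repetitions of (drain, tick, fill).}$$

It sends $(2p+1)Q+p+1$ units in total, so the driver becomes full exactly at its last cancellation. After each tick, the driver is free and every other arc except the edges is at a bound. Each step thus finds the conditions it requires.

At the end of the pass, the gate, feeders and clock are full, the crossings are balanced, and $P=\emptyset$. Up to renaming crossings, and ignoring the capacities of edges, the residual network of $M$ is the one at the start of the pass with every arc reversed. Driver $j+1$ is now active, and its routes run from $t$ to $s$. Reversal preserves lengths, bottlenecks and numbers of visible arcs. This driver therefore performs the same pass along the reversed routes, which returns $M$ to its former state.

As initial solution, take the state just before the last fill of driver 0. The feeders and clock are full, the gate and crossings are empty, driver 0 has residual capacity $Q$, and the other drivers are empty. Define the supplies as the net outflows of this solution. Since $\hat\varepsilon_0=\gamma_0/3$, the algorithm begins with a fill. Drivers $1,\dots,p$ then perform one pass each.

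The run contains $p^2$ drains, each with $Q\ge2p^2$ cancellations. This gives at least $2p^4=\Omega(m^2n^2)$ cancellations with $P=\emptyset$. For each of them, Karp's dynamic program takes $\Theta(mn)$ time on the uncontracted network. □

**Remark.** The same run occurs for every marker with $1-1/|W^k|\le\theta_k<1$. This includes the two alternatives in inequality (18) of Gauthier et al. (2017).

## 5 Conclusion

Within a phase, the Contraction-Expansion algorithm with a nested scheme raises the potential $\Phi$ by one every $m+1$ cancellations, just as MMCC does. The only setback comes from contracting afresh, which can multiply the optimality parameter by at most $n$. The corrected marker waits for a gain of the same factor before contracting again, and the $O(m^3n^2)$ bound follows by telescoping.

The original marker contracts much more often. On sparse networks, with the original scheme and unrestricted tie-breaking, its worst-case number of iterations lies between $\Omega(m^2n^2)$ and $O(m^2n^2\log n)$. We leave this logarithmic gap open. We also do not rule out that a pricing routine much faster than Karp's could carry out these longer runs in $O(m^3n^2)$ time.
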